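\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Short Proofs of Soundness and Width Bounds for\\ Memory-Dependent Interval Markov Chain Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A \emph{memory-dependent interval Markov chain} abstracts a continuous-state stochastic system by recording the last few partition cells it has visited. Van Zutphen, Banse, Herceg, Delimpaltadakis and Antunes proved two main theorems about this construction. First, its robust bounds enclose the finite-horizon expected total of any bounded measurable stage cost. Second, for a Lipschitz cost and a positive, continuous, cellwise Lipschitz transition density, a Wasserstein diameter controls the gap between the robust value functions once the memory is full. We give simpler proofs of both, with the same hypotheses and constants. The first theorem follows by summing one conditional inequality along the concrete trajectory, without constructing an auxiliary chain. The second follows by running the maximizing and minimizing chains together until they separate. We also shorten the proof of the explicit bound for linear-Gaussian systems absorbed on leaving a box, by applying the Brascamp--Lieb inequality on path space.
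\end{abstract}

\section{Introduction}\label{sec:introduction}

Certifying the performance of a stochastic system requires bounds on expectations that can seldom be computed exactly. \emph{Finite-state abstractions} supply such bounds by grouping the concrete states into finitely many cells (see~\cite{Lavaei2022} for a survey). An \emph{interval Markov chain} (IMC) accounts for the unknown position within a cell by interval-valued costs and transition probabilities, from which robust dynamic programming computes a lower and an upper expected cost~\cite{Givan2000}. One then wants to know whether the two numbers enclose the true cost, a property called \emph{soundness}, and how far apart they are.

For abstractions that record only the current cell, Jaeger et al.~\cite{Jaeger2020} and Delimpaltadakis et al.~\cite{Delimpaltadakis2022} establish soundness pointwise: the concrete cost-to-go at every state lies between the robust values of its cell. Convergence of the gap under partition refinement is studied in~\cite{Jaeger2020,Gracia2026}.

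\emph{Memory-dependent abstractions} also record earlier cells. Banse et al.~\cite{Banse2025} constructed Markov chains of this kind, and van Zutphen et al.~\cite{Zutphen2026} introduced the interval-valued version considered here. With memory, the pointwise comparison is false (Example~\ref{ex:pointwise}). The soundness proof in~\cite{Zutphen2026} builds a time-varying Markov chain with the same marginals and expected cost as the observed process. It shows by a mixture argument that this chain belongs to the IMC, and then invokes the characterization of the robust bounds as extrema over all member chains. The gap is bounded there by decomposing the difference of two Bellman updates and solving the resulting recursion, as in the usual proof of the \emph{simulation lemma} of Kearns and Singh~\cite{Kearns2002} (see~\cite[Appendices~A and~B]{Lobel2024}). For linear-Gaussian dynamics, the bound is made explicit through transition kernels reweighted by log-concave backward functions, a device also used in Whiteley's work on filter stability~\cite{Whiteley2017}.

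The statements proved below are those of~\cite{Zutphen2026}, up to minor extensions. Our contributions concern the proofs.
\begin{enumerate}
\item We prove soundness~\cite[Theorem~3.5]{Zutphen2026} for every transition kernel and bounded measurable cost directly on the concrete process. Given the memory state \emph{and the concrete state at the start of the memory window}, the true one-step cost and transition probabilities are among those that define the intervals. The Bellman inequalities therefore hold in expectation, and they telescope as in the standard verification argument of dynamic programming~\cite{Puterman1994}. The auxiliary chain, the matching of marginals, the mixture argument and the extremal characterization are not needed.
\item For a Lipschitz cost and a positive, continuous, cellwise Lipschitz density, we obtain both full-memory width bounds of~\cite[Theorem~4.3]{Zutphen2026} from one coupling. The estimate of the individual intervals is that of~\cite{Zutphen2026}, but a union bound replaces the estimates on the value functions and their recursion. Coupling a chain with a perturbation of it is a standard idea (see, e.g.,~\cite{Johndrow2017}). The closest precedents are the total-variation comparison of the two extremal path laws in~\cite[Theorem~4]{Jaeger2020} and the overlap argument of Lobel and Parr~\cite{Lobel2024}.
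\item For nondegenerate linear-Gaussian dynamics absorbed on leaving a box, with a Lipschitz cost, we reprove the explicit bound of~\cite[Proposition~4.6]{Zutphen2026}. We keep the covariance identity and the two variance estimates of that proof, but apply them to the whole conditioned path and propagate test functions instead of measures. This removes the backward functions, Pr\'ekopa's theorem and the measurable selection of optimal couplings.
\end{enumerate}

\section{Concrete system and robust cost bounds}\label{sec:setting}

This section fixes the concrete model and the robust recursion, following the setting of~\cite{Zutphen2026}.

\subsection{Preliminaries}

We write $\mathcal{P}(S)$ for the probability measures on $S$, and $\mu(f):=\int f\,\mathrm{d}\mu$, also when $S$ is finite. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

The \emph{concrete system} is a Markov chain $(x_k)_{k\ge0}$ with initial law $\pi_0$ and transition kernel $\tau$ on a compact box $\mathcal{X}\subset\mathbb{R}^n$ of positive volume. Its law when started at $x_0=\xi$ is $\mathbb{P}_\xi$. Given a horizon $H\ge1$ and a bounded measurable stage cost $c:\mathcal{X}\to[c_{\min},c_{\max}]$, set
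\begin{equation*}
J:=\mathbb{E}\Bigl[\sum_{k=0}^{H-1}c(x_k)\Bigr],\qquad C_c:=c_{\max}-c_{\min}.
\end{equation*}
Cutting each side of $\mathcal{X}$ into $M$ equal parts gives the \emph{base partition} $\mathcal{Y}$, whose cells have diameter $d_M$. Cutting each side into $MN$ equal parts gives the \emph{refined partition} $\mathcal{R}$, whose cells have diameter $d_M/N$.

\subsection{The robust recursion}

\begin{defn}[Interval Markov chain and robust bounds]\label{def:imc}
An IMC consists of a finite set $S$, an initial law $\alpha\in\mathcal{P}(S)$ and, for $0\le k<H$ and $s,s'\in S$, cost intervals $[\underline{c}_k(s),\overline{c}_k(s)]$ and transition intervals $[\underline{P}_k(s,s'),\overline{P}_k(s,s')]$, such that the sets
\begin{equation*}
\mathsf{P}_k(s):=\bigl\{p\in\mathcal{P}(S):\underline{P}_k(s,s')\le p(s')\le\overline{P}_k(s,s')\text{ for all }s'\in S\bigr\}
\end{equation*}
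are nonempty. Its \emph{robust value functions} are given by $\underline{V}_H=\overline{V}_H=0$ and
\begin{equation}\label{eq:bellman}
\underline{V}_k(s):=\underline{c}_k(s)+\min_{p\in\mathsf{P}_k(s)}p(\underline{V}_{k+1}),\qquad
\overline{V}_k(s):=\overline{c}_k(s)+\max_{p\in\mathsf{P}_k(s)}p(\overline{V}_{k+1}).
\end{equation}
Its \emph{robust bounds} are $\underline{J}:=\alpha(\underline{V}_0)$ and $\overline{J}:=\alpha(\overline{V}_0)$, and its \emph{width} at time $k$ is $D_k:=\max_{s\in S}\bigl(\overline{V}_k(s)-\underline{V}_k(s)\bigr)$.
\end{defn}

\section{Soundness of memory-dependent IMC abstractions}\label{sec:soundness}

We now recall the abstraction and state the first theorem. All proofs are collected in Appendix~\ref{sec:proofs}.

For a word of cells $u=(q_0,\dots,q_j)\in\mathcal{R}^{j+1}$, let $E_u:=\{x_1\in q_1,\dots,x_j\in q_j\}$. A point $\xi\in q_0$ is \emph{admissible} for $u$ if $\mathbb{P}_\xi(E_u)>0$, in which case we put
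\begin{equation}\label{eq:mu}
\mu_{\xi,u}:=\mathbb{P}_\xi(x_j\in\cdot\mid E_u)\in\mathcal{P}(q_j).
\end{equation}
When $j=0$, there is no conditioning and $\mu_{\xi,u}=\delta_\xi$.

Fix a \emph{memory length} $\ell\ge0$. The abstract states are the words $m\in S:=\mathcal{R}^{\ell+1}$. At time $k$, only the last $\min\{k,\ell\}+1$ cells of $m$ have been observed. We denote this suffix by $\sigma_k(m)$, and any cells before it are padding. Let
\begin{equation*}
\mathcal{F}_k(m):=\{\mu_{\xi,\sigma_k(m)}:\xi\text{ is admissible for }\sigma_k(m)\}.
\end{equation*}
If no point is admissible, let $\mathcal{F}_k(m)$ consist instead of all point masses in the last cell of $m$.

Each $\mu\in\mathcal{F}_k(m)$ determines a law $p^\mu_{k,m}\in\mathcal{P}(S)$ for the next abstract state, as follows. Append to $\sigma_k(m)$ a cell $r$, drawn with probability $\int\tau(r|x)\,\mu(\mathrm{d}x)$. Then delete the first cell if $k\ge\ell$, or prepend $\ell-k-1$ independent uniformly drawn cells if $k<\ell$.

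\begin{defn}[Memory-dependent IMC abstraction]\label{def:abstraction}
The IMC $\mathcal{I}^{(\ell)}$ has state space $S$ and initial law $\alpha(q_0,\dots,q_\ell):=\pi_0(q_\ell)/|\mathcal{R}|^\ell$. Its intervals are
\begin{align*}
[\underline{c}_k(m),\overline{c}_k(m)]&:=\bigl[\inf\nolimits_\mu\mu(c),\ \sup\nolimits_\mu\mu(c)\bigr],\\
[\underline{P}_k(m,m'),\overline{P}_k(m,m')]&:=\bigl[\inf\nolimits_\mu p^\mu_{k,m}(m'),\ \sup\nolimits_\mu p^\mu_{k,m}(m')\bigr],
\end{align*}
where $\mu$ ranges over $\mathcal{F}_k(m)$.
\end{defn}

This is~\cite[Definition~3.2]{Zutphen2026}, including its convention for words without an admissible point. The uniform padding produces the factor $|\mathcal{R}|^{-(\ell-k-1)}$ that appears there.\footnote{For $k<\ell$, a successor $m'$ satisfies $\sigma_{k+1}(m')=(\sigma_k(m),r)$. This is the reading specified by the text of that definition and used in the soundness proof of~\cite{Zutphen2026}.} The case $\ell=0$ is the classic IMC abstraction on $\mathcal{R}$.

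\begin{thm}[Expected-cost soundness]\label{thm:soundness}
For every concrete system as in Section~\ref{sec:setting}, all $M,N\ge1$ and every $\ell\ge0$, the robust bounds of $\mathcal{I}^{(\ell)}$ satisfy
\begin{equation*}
\underline{J}\le J\le\overline{J}.
\end{equation*}
\end{thm}

The proof averages over the current concrete state. The next example shows why a pointwise comparison is not available.

\begin{exmp}[Failure of the pointwise comparison]\label{ex:pointwise}
Take the system of~\cite[Example~3.4]{Zutphen2026}, with $\mathcal{X}=[0,1]$, $c(x)=x$ and transition density $t(x'|x)=1+(2x-1)(x'-\frac12)$. Let $M=2$, $N=\ell=1$, $H\ge2$, and $m=(y,y)$ with $y=[0,\frac12)$. Integration gives $\mu_{\xi,m}(c)=(7-2\xi)/(30-12\xi)$ for $\xi\in y$, so that $[\underline{V}_{H-1}(m),\overline{V}_{H-1}(m)]=[\frac7{30},\frac14]$. The concrete cost-to-go from $x_{H-1}=x\in y$ is $x$, which takes every value in $[0,\frac12)$.
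\end{exmp}

\begin{rem}[No-memory abstractions]
The variant in~\cite[Definition~3.7]{Zutphen2026} has state space $\mathcal{R}$. It forms the intervals at a cell $r$ from the laws $\mathbb{P}_\xi(x_j\in\cdot\mid x_j\in r)$, where $j=\min\{k,\ell\}$ and $\xi$ ranges over all points for which this law is defined. The proof of Theorem~\ref{thm:soundness} covers this variant as well, with $m_k$ taken to be the cell containing $x_k$.
\end{rem}

\section{Bounding the widths by coupling}\label{sec:width}

We turn to the distance between the two robust value functions, first for general dynamics and then in the linear-Gaussian case.

\subsection{The general width bound}

Let $W_1(\mu,\nu)$ be the infimum of $\mathbb{E}\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Define
\begin{equation*}
\Delta_{\ell,N}:=\sup\bigl\{W_1(\mu_{\xi,m},\mu_{\zeta,m}):m\in\mathcal{R}^{\ell+1},\ \xi,\zeta\text{ admissible for }m\bigr\}.
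\end{equation*}
Then $\Delta_\ell:=\Delta_{\ell,1}$ is the \emph{remaining distributional ambiguity} of~\cite{Zutphen2026}. Moreover $\Delta_{0,N}=d_M/N$, because $W_1(\delta_\xi,\delta_\zeta)=\|\xi-\zeta\|$.

\begin{assum}[Cellwise Lipschitz density]\label{ass:density}
The kernel $\tau$ has a continuous, strictly positive density $t(x'|x)$. For each $y\in\mathcal{Y}$ there is an integrable function $g_y\ge0$ such that
\begin{equation}\label{eq:lipschitz}
|t(x'|x)-t(x'|\tilde{x})|\le g_y(x')\|x-\tilde{x}\|\qquad\text{for all }x,\tilde{x}\in y\text{ and almost every }x'.
\end{equation}
We set $G:=\max_{y\in\mathcal{Y}}\int_{\mathcal{X}}g_y(x')\,\mathrm{d}x'$.
\end{assum}

\begin{thm}[Robust value-function width]\label{thm:width}
Let Assumption~\ref{ass:density} hold and let $c$ be $L_c$-Lipschitz. For all $N\ge1$ and $0\le\ell\le k\le H$, the width of $\mathcal{I}^{(\ell)}$ satisfies
\begin{equation}\label{eq:width}
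D_k\le(H-k)\Bigl(L_c+\frac{G}{4}(H-k-1)C_c\Bigr)\Delta_{\ell,N}.
\end{equation}
\end{thm}

The memory bound of~\cite[Theorem~4.3]{Zutphen2026} is the case $N=1$, where the last factor is $\Delta_\ell$. The partition-refinement bound is the case $\ell=0$, where the last factor is $d_M/N$.

\subsection{Linear-Gaussian systems}

Let $N=1$, and consider the dynamics
\begin{equation}\label{eq:gaussian}
x_{k+1}=Ax_k+w_k
\end{equation}
on $\mathbb{R}^n$, with independent $w_k\sim\mathcal{N}(\hat{w},\Sigma_w)$ and $\Sigma_w\succ0$. Here $\tau$ and $t$ denote the kernel and density on $\mathbb{R}^n$. As in~\cite{Zutphen2026}, a trajectory that leaves $\mathcal{X}$ is sent to an absorbing state $\phi$ of cost $c_{\min}$. The abstraction thus gains one state $\phi$, with exact cost and an exact self-loop. The interval for a transition from $m$ to $\phi$ is bounded by the infimum and supremum of $\int\tau(\mathbb{R}^n\setminus\mathcal{X}|x)\,\mu(\mathrm{d}x)$ over $\mu\in\mathcal{F}_k(m)$. To account for this interval, we require~\eqref{eq:lipschitz} for $x'\in\mathbb{R}^n$ and take the integral defining $G$ over $\mathbb{R}^n$, as the calculation in~\cite{Zutphen2026} also does. Put
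\begin{equation}\label{eq:kappa}
\beta:=\|\Sigma_w^{-1/2}A\|,\qquad
\kappa:=\min\Bigl\{\|\Sigma_w\|^{1/2},\frac{d_M}{2}\Bigr\}\cdot\min\Bigl\{\beta,\frac{d_M}{2}\|\Sigma_w^{-1}A\|\Bigr\}.
\end{equation}
For $\Sigma_w=\sigma^2I_n$, this reads $\kappa=\|A\|\min\{1,d_M^2/(4\sigma^2)\}$.

\begin{prop}[Linear-Gaussian width bound]\label{prop:gaussian}
For the absorbed system~\eqref{eq:gaussian} and every $\ell\ge1$, we have $\Delta_\ell\le d_M\min\{1,\kappa^\ell\}$. If $c$ is $L_c$-Lipschitz on $\mathcal{X}$ and $\ell\le k\le H$, then
\begin{equation}\label{eq:gaussian_width}
D_k\le(H-k)\Bigl(L_c+\frac{G}{4}(H-k-1)C_c\Bigr)d_M\min\{1,\kappa^\ell\}.
\end{equation}
The functions $g_y$ can be chosen so that $G\le2^n\sqrt{2/e}\;\beta\,e^{d_M^2\beta^2/16}$.
\end{prop}

\section{Conclusions and future work}

Each main theorem on memory-dependent IMC abstractions rests on one probabilistic observation. Soundness holds because the intervals contain the true conditional costs and transition probabilities, given the memory and the concrete state at the start of its window. Under the regularity assumptions of Theorem~\ref{thm:width}, the full-memory width bound holds because the two extremal chains separate with probability at most $G\Delta_{\ell,N}/2$ per step.

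Since~\eqref{eq:width} applies to every pair $(\ell,N)$, it also covers abstractions that combine memory with refinement. It remains an upper bound, and it does not settle the question raised in~\cite{Zutphen2026} of which choice gives the tighter interval at a given model size. That comparison would require lower bounds on the widths.

\appendix
\section{Technical results and proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:soundness}]
Let $m_k\in S$ list the cells visited by the concrete process from time $\max\{k-\ell,0\}$ to time $k$. If $k<\ell$, pad it in front with uniform cells, drawn afresh and independently at each time. Then $m_0\sim\alpha$.

Fix $k<H$ and let $\xi:=x_{\max\{k-\ell,0\}}$. Given $\xi$, the path from that time on has law $\mathbb{P}_\xi$. There are finitely many words, so almost surely the observed word $\sigma_k(m_k)$ has positive probability under this law. Conditioning further on that word is exactly the conditioning in~\eqref{eq:mu}. Hence, given $(\xi,m_k)$, the state $x_k$ has law $\mu:=\mu_{\xi,\sigma_k(m_k)}\in\mathcal{F}_k(m_k)$, and by the Markov property $m_{k+1}$ has law $p:=p^\mu_{k,m_k}$. Definition~\ref{def:abstraction} gives $\mu(c)\le\overline{c}_k(m_k)$ and $p\in\mathsf{P}_k(m_k)$, so~\eqref{eq:bellman} yields
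\begin{equation*}
\mathbb{E}\bigl[c(x_k)+\overline{V}_{k+1}(m_{k+1})\bigm|\xi,m_k\bigr]=\mu(c)+p(\overline{V}_{k+1})\le\overline{V}_k(m_k).
\end{equation*}
Taking expectations and summing over $k$,
\begin{equation*}
J\le\sum_{k=0}^{H-1}\bigl(\mathbb{E}\,\overline{V}_k(m_k)-\mathbb{E}\,\overline{V}_{k+1}(m_{k+1})\bigr)=\mathbb{E}\,\overline{V}_0(m_0)=\overline{J}.
\end{equation*}
With $\underline{c},\underline{V}$ in place of $\overline{c},\overline{V}$, the inequalities reverse and give $J\ge\underline{J}$.
\end{proof}

\begin{lem}[Coupling the extremal chains]\label{lem:coupling}
Consider any IMC and $0\le k\le H$. Suppose that, at every state and every time $k,\dots,H-1$, the cost interval lies in $[c_{\min},c_{\max}]$ and has length at most $a$, and the outgoing transition intervals have total length at most $b$. Then $D_k\le(H-k)\bigl(a+\frac{b}{4}(H-k-1)C_c\bigr)$.
\end{lem}

\begin{proof}
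Start two chains from a state $s$ at time $k$. The first uses the maximizers in~\eqref{eq:bellman} and pays $\overline{c}$, and the second uses the minimizers and pays $\underline{c}$. Their expected total costs are $\overline{V}_k(s)$ and $\underline{V}_k(s)$.

As long as the chains have not separated, their next-step laws $p^+$ and $p^-$ obey the same intervals. Move both to $s'$ with probability $\min\{p^+(s'),p^-(s')\}$. With the remaining probability, which is $\frac12\sum_{s'}|p^+(s')-p^-(s')|\le b/2$, move each according to what is left of its own law, and run them independently from then on. After $i$ steps they have separated with probability at most $ib/2$. Their stage costs differ by at most $a$ before separation and by at most $C_c$ afterwards. Therefore
\begin{equation*}
\overline{V}_k(s)-\underline{V}_k(s)\le\sum_{i=0}^{H-k-1}\Bigl(a+\frac{ib}{2}C_c\Bigr)=(H-k)\Bigl(a+\frac{b}{4}(H-k-1)C_c\Bigr).\qedhere
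\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Fix a time $j\ge\ell$ and a state $m$, and let $y\in\mathcal{Y}$ contain the last cell of $m$. Since $t>0$, every point of the first cell is admissible, so $\mathcal{F}_j(m)$ consists of the measures $\mu_{\xi,m}$. If $f$ is $L$-Lipschitz on $y$, then taking expectations in $f(X)-f(Y)\le L\|X-Y\|$ shows that $\mu(f)$ varies by at most $L\Delta_{\ell,N}$ over $\mathcal{F}_j(m)$. Apply this to $f=c$ with $L=L_c$, and to $f=\tau(r|\cdot)$ with $L=\int_rg_y$, as~\eqref{eq:lipschitz} permits. The latter constants sum over $r\in\mathcal{R}$ to at most $G$. Lemma~\ref{lem:coupling} with $a=L_c\Delta_{\ell,N}$ and $b=G\Delta_{\ell,N}$ now gives~\eqref{eq:width}.
\end{proof}

This completes the proofs of the two main theorems. The linear-Gaussian bound uses two classical results, both of which are also used in~\cite{Zutphen2026}.

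The first is Kantorovich--Rubinstein duality~\cite{Villani2009}: for probability measures of bounded support in $\mathbb{R}^n$, the distance $W_1(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over $1$-Lipschitz $f:\mathbb{R}^n\to\mathbb{R}$. By mollification, it suffices to take $f\in C^1$.

The second is the Brascamp--Lieb inequality~\cite[Theorem~4.1]{BrascampLieb1976}: if a probability measure on a Euclidean space has density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succeq C^{-1}$ for a matrix $C\succ0$, then every $\psi\in C^1$ with bounded gradient satisfies
\begin{equation}\label{eq:BL}
\operatorname{Var}(\psi)\le\sup\,\nabla\psi^\top C\,\nabla\psi.
\end{equation}
The same inequality holds for a Gaussian law of covariance $C$ conditioned on a box $\prod_iI_i$ of positive volume. To see this, add the convex $C^2$ function $\lambda\sum_i\operatorname{dist}(z_i,I_i)^3$ to the Gaussian potential and let $\lambda\to\infty$, using dominated convergence.

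\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
\emph{Bound on $\Delta_\ell$.} Fix $m=(y_0,\dots,y_\ell)$. For $0\le i<\ell$ and $x\in\mathbb{R}^n$, let $Q^i_x$ be the law of $(x_{i+1},\dots,x_\ell)$ under~\eqref{eq:gaussian}, started from $x_i=x$ and conditioned on the box $y_{i+1}\times\dots\times y_\ell$. For every $\psi\in C^1(\mathbb{R}^n)$ with bounded gradient,
\begin{equation}\label{eq:variance}
\operatorname{Var}_{Q^i_x}\bigl(\psi(x_{i+1})\bigr)^{1/2}\le\min\Bigl\{\sup\|\Sigma_w^{1/2}\nabla\psi\|,\ \frac{d_M}{2}\sup\|\nabla\psi\|\Bigr\}.
\end{equation}
The first bound is~\eqref{eq:BL}, because the unconditioned path is a nondegenerate Gaussian vector whose covariance has first diagonal block $\Sigma_w$. The second holds because $x_{i+1}$ lies within $d_M/2$ of the center of $y_{i+1}$, and a variance is at most the mean square deviation from any constant.

Let $f\in C^1$ be $1$-Lipschitz. Set $F_\ell:=f$ and, for $i<\ell$,
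\begin{equation*}
F_i(x):=\mathbb{E}_{Q^i_x}[f(x_\ell)]=\mathbb{E}_{Q^i_x}[F_{i+1}(x_{i+1})],
\end{equation*}
where the second equality is the Markov property. Up to normalization, the density of $Q^i_x$ depends on $x$ only through the factor $\exp(x_{i+1}^\top\Sigma_w^{-1}Ax)$. As the box is bounded, we may differentiate under the integral. Thus $F_i$ is smooth and, for every unit vector $v$,
\begin{equation*}
v^\top\nabla F_i(x)=\operatorname{Cov}_{Q^i_x}\bigl(F_{i+1}(x_{i+1}),\ x_{i+1}^\top\Sigma_w^{-1}Av\bigr).
\end{equation*}
Apply the Cauchy--Schwarz inequality and then~\eqref{eq:variance} to each of the two entries. This produces the two factors of $\kappa$ in~\eqref{eq:kappa}, so that $\sup\|\nabla F_i\|\le\kappa\sup\|\nabla F_{i+1}\|$ for $i=\ell-1,\dots,0$ in turn. Hence, for $\xi,\zeta\in y_0$,
\begin{equation*}
\mu_{\xi,m}(f)-\mu_{\zeta,m}(f)=F_0(\xi)-F_0(\zeta)\le\kappa^\ell d_M,
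\end{equation*}
and duality gives $\Delta_\ell\le\kappa^\ell d_M$. Also $\Delta_\ell\le d_M$, since both measures are concentrated on $y_\ell$.

\emph{Bound on $G$.} This calculation is that of~\cite{Zutphen2026}. Let $x_y$ be the center of $y$. For $x\in y$, put $z:=\Sigma_w^{-1/2}(x'-Ax_y-\hat{w})$ and $h:=\Sigma_w^{-1/2}A(x-x_y)$, so that $\|h\|\le\beta d_M/2$. Write $Z:=(2\pi)^{n/2}\det(\Sigma_w)^{1/2}$. The inequalities $se^{-s^2/4}\le\sqrt{2/e}$ and $\|z-h\|^2\ge\frac12\|z\|^2-\|h\|^2$ give
\begin{equation*}
\|\nabla_xt(x'|x)\|\le\frac{\beta}{Z}\|z-h\|e^{-\|z-h\|^2/2}\le\frac{\beta}{Z}\sqrt{2/e}\;e^{d_M^2\beta^2/16}e^{-\|z\|^2/8}=:g_y(x').
\end{equation*}
Since $y$ is convex, this $g_y$ satisfies~\eqref{eq:lipschitz}. The stated bound on $G$ follows from $Z^{-1}\int_{\mathbb{R}^n}e^{-\|z\|^2/8}\,\mathrm{d}x'=2^n$.

\emph{Bound on $D_k$.} The interval estimates in the proof of Theorem~\ref{thm:width} apply with $\mathbb{R}^n\setminus\mathcal{X}$ as one more target cell $r$, and all intervals at $\phi$ have length zero. Lemma~\ref{lem:coupling} with $a=L_c\Delta_\ell$ and $b=G\Delta_\ell$, together with the bound on $\Delta_\ell$, proves~\eqref{eq:gaussian_width}.
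\end{proof}

\end{document}
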